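# Estimating the Cumulative Distribution Function of Lead-Time Demand When the Lead Time Exceeds the Demand History

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent and identically distributed (i.i.d.) demand, resampling without replacement estimates the cumulative distribution function (CDF) of lead-time demand without bias, provided that the lead time $m$ does not exceed the history length $n$. For $m>n$, no unbiased estimate exists. This matters when service is assessed over many stock keeping units, because averaging reduces variance but need not reduce bias.

We determine how far the lead time can exceed the history, for arbitrary i.i.d. non-negative integer demand. If estimates may take values outside $[0,1]$, the smallest worst-case bias lies between $ce^{-Cn^2/m}$ and $Ce^{-cn^2/m}$, where $c,C>0$ are absolute constants. No condition on moments, support or stock level is needed. For $N$ independent items with unrelated demand distributions and order-up-to levels fixed in advance, the minimax mean square error of the average Cycle Service Level obeys the same bounds, with $n^2$ replaced by $n\min\{n,\log 2N\}$. For $m>n$, this service level can therefore be estimated with uniformly vanishing error exactly when $m=o(n\min\{n,\log 2N\})$.

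**Keywords:** *Forecasting, resampling, bias, lead-time demand, minimax estimation, inventory*

## 1 Introduction

This paper asks how much a short demand history reveals about total demand over a longer period. We first describe the problem, then discuss earlier work and list the results.

### 1.1 Background

An order-up-to level is commonly assessed by its Cycle Service Level (CSL), the probability that lead-time demand does not exceed it. When no standard distribution fits the data, this probability can be estimated by resampling single periods from the history.

Boylan and Babai (2022) analyzed the bias and variance of such estimates. They showed that resampling with replacement is biased, while resampling without replacement is not. The distinction was most important for short histories and long lead times. Their empirical evaluation averaged performance over 3000 stock keeping units (SKUs), each with 24 observations.

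In an average over many independent SKUs, it is bias that persists. Yet the unbiased method is undefined once the lead time exceeds the history. Two questions follow. How small can the bias be made beyond that point? And for how long a lead time can the service level of a whole assortment be estimated?

### 1.2 Literature Review

Fricker and Goodhart (2000) built lead-time demands by resampling single periods, and Willemain et al. (2004) adapted this approach to intermittent demand. The version without replacement is a U-statistic. The need for $n\ge m$ comes from the theory of Halmos (1946): the expectation of a statistic of $n$ observations is a polynomial of degree at most $n$ in the probability mass function.

Approximation can require a much smaller degree. The power $p^m$ is well approximated on $[0,1]$ in degree of order $\sqrt m$ (Newman and Rivlin (1976)). A similar square root governs approximate inclusion-exclusion (Linial and Nisan (1990), Kahn et al. (1996)).

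The closest statistical work concerns $N$ coins, each tossed $n$ times. Tian et al. (2017) and Vinayak et al. (2019) estimated the distribution of their success probabilities. The optimal Wasserstein error is of order $1/n$ when $n$ is at most a small multiple of $\log N$, and of order $1/\sqrt{n\log N}$ over a range of larger $n$. These results already indicate the horizon found here when demand is always zero or one. They concern one unknown parameter per item, whereas we allow an arbitrary distribution for each item.

A logarithmic gain in horizon also occurs in predicting unseen species (Orlitsky et al. (2016)). Polyanskiy and Wu (2021) obtained exact exponents for that problem by duality and complex analysis. Complex analysis was used earlier for population recovery by Moitra and Saks (2013), and our Appendix E follows this line.

The main proof also draws on two other ideas. One is that a sum is either well spread or has arithmetically structured terms (Arak and Zaitsev (1988)). The other is the counting method of Clarkson and Shor (1989). To our knowledge, no earlier result gives the $n^2$ horizon uniformly over demand distributions and stock levels.

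### 1.3 Findings

For i.i.d. non-negative integer demand and $m>n$, we establish the following.

1. An explicit signed combination of resampling estimates has absolute bias at most $(1+\log(y+1))e^{-n^2/2m}$ at stock level $y$. The coefficient $1/2$ in the exponent is optimal.
2. The dependence on $y$ can be removed, at the cost of a smaller coefficient in the exponent. The worst-case bias of a real-valued estimate can tend to zero if and only if $m=o(n^2)$.
3. For $N$ independent SKUs with fixed order-up-to levels, the minimax mean square error of the average CSL is determined up to constants in the exponent and the prefactor. It tends to zero if and only if $m=o(n\min\{n,\log 2N\})$.
4. If $m/n\to\tau>1$, this error is $N^{-1/\tau+o(1)}$, under growth conditions on $n$, $N$ and the stock levels given in Proposition 4.

The second and third findings are the main results. They identify the limits of estimation. Their constants are not optimized, and the estimates used to prove them are not proposed as practical algorithms.

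## 2 Bias of CDF Estimates When the Lead Time Exceeds the History

### 2.1 Assumptions and Notations

The observations $d_1,\dots,d_n$ are i.i.d. non-negative integers. We use the following notation.

| Symbol | Meaning |
|---|---|
| $n$ | length of the history, $n\ge1$ |
| $m$ | lead time, $m>n$ |
| $f$ | probability mass function of demand in one period |
| $y$ | stock level, a non-negative integer |
| $F_m(y)$ | probability that demand over $m$ periods is at most $y$ |
| $c,C$ | positive absolute constants, which may change between occurrences |

Logarithms are natural. The smallest attainable bias is

$$
B(n,m,y)=\inf_T\sup_f\left|\mathbb E_fT(d_1,\dots,d_n)-F_m(y)\right|,
\qquad B(n,m)=\sup_yB(n,m,y),
$$

where $T$ ranges over bounded real functions.

### 2.2 Ordinary Resampling: Persistence of Bias

Suppose that $m\ge2n$ and that $T$ takes values in $[0,1]$, as resampling with replacement does. Let $b$ be its largest absolute bias at $y=0$.

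Demand that is always zero forces $T(0,\dots,0)\ge1-b$. If instead $f(0)^n=1/2$, then $\mathbb ET\ge(1-b)/2$, while $F_m(0)\le1/4$. Hence $b\ge1/6$. A small bias therefore requires estimates that can leave $[0,1]$. They may be truncated after averaging over SKUs.

### 2.3 Resampling with Signed Weights: An Explicit Estimate

For $1\le k\le n$, draw $k$ periods $i_1,\dots,i_k$ without replacement. Independently, choose $(\lambda_1,\dots,\lambda_k)$ uniformly among the ordered lists of positive integers with sum $m$. Let $\widehat F_m^{(k)}(y)$ be the probability, given the history, that $\sum_j\lambda_jd_{i_j}\le y$. Define

$$
\rho_{n,m}=\prod_{j=1}^n\frac{m-j}{m+j-1},
\qquad
w_k=\frac{(-1)^{n-k}\rho_{n,m}\,(n+k-1)!}{(m-k)\,((k-1)!)^2\,(n-k)!},
\tag{1}
$$

and let the extrapolated estimate be $\widehat F_m^{\mathrm E}(y)=\sum_{k=1}^nw_k\widehat F_m^{(k)}(y)$.

**Proposition 1.** *For every $f$, $y$ and $m>n$,*

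$$
\left|\mathbb E\widehat F_m^{\mathrm E}(y)-F_m(y)\right|
\le(1+\log(y+1))\sqrt{\rho_{n,m}}
\le(1+\log(y+1))e^{-n^2/2m}.
\tag{2}
$$

*Conversely, for odd $m>n$,*

$$
B\left(n,m,\frac{m-1}2\right)\ge
\frac1{4(n+2)}\exp\left(-\frac{(n+2)^2}{2m}-\frac{(n+2)^4}{5m^3}\right).
\tag{3}
$$

The bounds are proved in Appendices A and C. At $y=(m-1)/2$, both have the form $\exp(-(1+o(1))n^2/2m)$ when $n=o(m)$ and $n^2/(m\log m)\to\infty$.

For example, with $n=24$, $m=48$ and $y\le100$, the absolute bias is below $0.01$ for every demand distribution. Some weights in this example exceed $10^{10}$, however, so the variance can be enormous. Section 3 takes variance into account.

### 2.4 The Smallest Attainable Bias: A Uniform Result

For fixed $n$ and $m$, bound (2) becomes uninformative as $y$ grows. A different estimate removes this dependence.

**Proposition 2.** *There are absolute constants $c,C>0$ such that, for all $m>n\ge1$,*

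$$
\frac1{32}e^{-32n^2/m}\le B(n,m)\le Ce^{-cn^2/m}.
\tag{4}
$$

The upper bound is proved in Appendix B and the lower bound in Appendix C.

**Corollary.** *Suppose that two infinite exchangeable sequences of real random variables have the same law for their first $n$ terms. For every $m>n$, the CDFs of the sums of their first $m$ terms differ everywhere by at most $Ce^{-cn^2/m}$.*

For non-negative integer sequences, de Finetti's theorem represents each law as a mixture of i.i.d. laws. An estimate has the same expectation under both mixtures, so (4) applies. For real sequences, truncate to $[-M,M]$, round to multiples of $1/M$, and shift and rescale to non-negative integers. Letting the integer $M$ tend to infinity gives the bound at common continuity points, and hence everywhere.

It is essential that the target is a CDF. For a general event concerning lead-time demand, even one extra period is out of reach. To see this, take a large prime $q$ and a function $\varphi$ from $\{0,\dots,q-1\}$ to itself. Let demand be $(m+1)^{qa+\varphi(a)}$, with $a$ uniform. Choose $\varphi$ either as a uniformly random function or as a uniformly random polynomial of degree below $n$ modulo $q$.

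The history has the same law in both cases. The digits of total demand in base $m+1$ reveal all $m$ pairs $(a,\varphi(a))$. These pairs lie on a polynomial of degree below $n$ with probability at most $m^2/q$ in the first case, and with probability one in the second. Every estimate of the probability of this event therefore has worst-case bias at least $(1-m^2/q)/2$.

## 3 Mean Square Error Across Many Stock Keeping Units

Consider $N$ independent SKUs. SKU $j$ has its own distribution $f_j$, a history of $n$ periods, and a fixed order-up-to level $y_j$. The average CSL is

$$
\overline F=\frac1N\sum_{j=1}^NF_{j,m}(y_j).
$$

Its minimax mean square error is

$$
\mathrm{MSE}(n,m,N)=\sup_{y_1,\dots,y_N}\ \inf_T\ \sup_{f_1,\dots,f_N}\mathbb E(T-\overline F)^2,
$$

where $T$ may use all the histories.

### 3.1 The Longest Estimable Lead Time

**Proposition 3.** *There are absolute constants $c,C>0$ such that, for all $m>n\ge1$ and $N\ge1$,*

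$$
ce^{-CH}\le\mathrm{MSE}(n,m,N)\le Ce^{-cH},
\qquad H=\frac nm\min\{n,\log 2N\}.
\tag{5}
$$

*The upper bound is attained by an average of estimates, each using the history of one SKU.*

The lower bound is proved in Appendix C and the upper bound in Appendix D.

### 3.2 Lead Times Proportional to the History

Let $\mathrm{MSE}_Y$ denote the same quantity with all $y_j\le Y$.

**Proposition 4.** *Let $N\to\infty$ with $m/n\to\tau\in(1,\infty)$, $\log N=o(n)$ and $\log m=o(\log N)$. Suppose that $Y\ge m/2$ and $\log\log Y=o(\log N)$. Then*

$$
\mathrm{MSE}_Y(n,m,N)=N^{-1/\tau+o(1)}.
\tag{6}
$$

Appendix E contains the proof. The conditions allow, for instance, $n=\lceil(\log N)^2\rceil$ and $Y=N$.

## 4 Inventory Implications

Suppose that order-up-to levels have been chosen independently of the $n$ periods used to assess them. For $m\le n$, averaging the estimates obtained without replacement gives a mean square error of at most $1/(4N)$. Proposition 3 describes what happens beyond this range.

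| Number of SKUs | For $m>n$, the worst-case error can vanish exactly when |
|---|---|
| Bounded $N$ | Never |
| $\log 2N\le n$ | $m=o(n\log 2N)$ |
| $\log 2N\ge n$ | $m=o(n^2)$ |

A large assortment thus extends the horizon even when its items have unrelated demand distributions. The gain is logarithmic in the size of the assortment, and it stops at order $n^2$.

The extension is expensive. In the setting of Proposition 4, a lead time twice the history changes the mean square error from order $N^{-1}$ to $N^{-1/2+o(1)}$. Roughly the square of the number of SKUs is then needed for the same accuracy. These guarantees concern the average CSL, and do not extend to each item separately.

## 5 Conclusions

The condition $m\le n$ is necessary for exact unbiasedness, but nearly unbiased estimation remains possible throughout $m=o(n^2)$. This holds for all i.i.d. non-negative integer demand, provided that estimates may leave $[0,1]$. Once variance is included, the horizon for the average service level of $N$ independent SKUs is $n\min\{n,\log2N\}$.

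The lower bounds in Propositions 1 to 4 use demands of zero or one. Up to constants in the exponent and the prefactor, arbitrary demand sizes are therefore no harder than this simplest intermittent case. The best exponent uniformly in $y$, and estimates that perform well at ordinary assortment sizes, remain to be found.

## Appendix A: Proof of Proposition 1 - Bias of the extrapolated estimate

Let $(\Omega,\nu)$ be a probability space. For $1\le k\le\ell$, take $k$ independent draws and repeat them consecutively $\lambda_1,\dots,\lambda_k$ times, where $\lambda$ is uniform among the ordered lists of positive integers with sum $\ell$. Denote the resulting law on $\Omega^\ell$ by $\nu_{\ell,k}$. Thus $\nu_{\ell,\ell}$ is the product measure $\nu^\ell$.

For a signed measure $\sigma$ on $\Omega^\ell$, write

$$
\sigma[u]=\int u(\omega_1)\cdots u(\omega_\ell)\,d\sigma.
$$

Also put $e_{\ell,k}(j)=\binom{\ell-1-j}{k-1}/\binom{\ell-1}{k-1}$, a polynomial in $j$ of degree exactly $k-1$.

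**Lemma 1.** *To each complex function $u$ with $|u|\le1$ one can assign numbers $a_0[u],\dots,a_{\ell-1}[u]$ such that*

$$
a_0[u]=\nu^\ell[u],\qquad
\sum_j|a_j[u]|^2\le1,\qquad
\nu_{\ell,k}[u]=\sum_je_{\ell,k}(j)a_j[u].
\tag{7}
$$

*For every real function $b$ with $|b|\le2$, and every real $s$, they satisfy*

$$
\left|\frac d{ds}a_j[ue^{\mathrm isb}]\right|
\le C(j+1)\left(1+\ell\left|\int b\,d\nu\right|+\ell\int b^2\,d\nu\right).
\tag{8}
$$

*Proof.* On $L^2(\nu)$, let $U$ be multiplication by $u$, let $P$ be the orthogonal projection onto constants, and let $Q=I-P$. For $|\zeta|\le1$, the operator $K=P+\zeta Q$ is a contraction. Define $a_j[u]$ by

$$
\Phi(\zeta)=\langle(UK)^{\ell-1}U1,1\rangle=\sum_ja_j[u]\zeta^j.
$$

Setting $\zeta=0$ gives the first part of (7). Since $|\Phi|\le1$ on the unit circle, Parseval's identity gives the second.

There are $\ell-1$ gaps between the factors $U$. The coefficient $a_j$ is the sum of the terms with $Q$ in $j$ gaps and $P$ in the others. The quantity $\nu_{\ell,k}[u]$ is the average of the terms with $P$ in $k-1$ uniformly chosen gaps and $I$ in the others. Expand each $I$ as $P+Q$. A given term with $j$ factors $Q$ then appears with probability $e_{\ell,k}(j)$. This proves the third part.

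For (8), it suffices to take $s=0$. Let $\delta=1-|\zeta|^2>0$, and put

$$
v_i=U(KU)^{i-1}1,\qquad v_i'=(K^*U^*)^{\ell-i}1.
$$

These vectors have norm at most one. The identity $\|Kv\|^2=\|v\|^2-\delta\|Qv\|^2$, and the same identity for $K^*$, give by telescoping

$$
\sum_i\|Qv_i\|^2\le1/\delta,\qquad \sum_i\|Qv_i'\|^2\le1/\delta.
$$

The derivative of $\Phi$ with respect to $s$ is $\mathrm i\sum_i\langle bv_i,v_i'\rangle$. Split both vectors into their $P$ and $Q$ parts. By Cauchy-Schwarz, the derivative has modulus at most

$$
\ell\left|\int b\,d\nu\right|+2\|b\|_2\sqrt{\ell/\delta}+2/\delta
\le\ell\left|\int b\,d\nu\right|+\ell\|b\|_2^2+3/\delta.
$$

Cauchy's coefficient estimate on the circle with $\delta=1/(j+2)$, where $|\zeta|^{-j}\le\sqrt e$, proves (8). $\square$

Now let $\eta_n=\sum_{k=1}^nw_ke_{m,k}$. We show that

$$
\eta_n(0)=1-\rho_{n,m},\qquad
\sum_{j=0}^{m-1}\left(\eta_n(j)-\mathbb 1_{\{j=0\}}\right)^2=\rho_{n,m}.
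\tag{9}
$$

Comparison of residues, using (1), gives the identity

$$
\frac1{m+s}-\sum_{k=1}^n\frac{w_k}{k+s}
=\rho_{n,m}\frac{s(s-1)\cdots(s-n+1)}{(m+s)(s+1)\cdots(s+n)}.
\tag{10}
$$

Multiplying by $s$ and letting $s\to\infty$ proves the first part of (9).

For $s=0,\dots,n-1$, let $t_s(j)=\binom{m-1-j+s}s/\binom{m-1+s}s$. These form a basis of the polynomials of degree below $n$. Summing the identity $\binom x{k-1}\binom{x+s}s=\binom{k-1+s}s\binom{x+s}{k-1+s}$ over $0\le x<m$ yields

$$
\sum_{j=0}^{m-1}e_{m,k}(j)t_s(j)=\frac{m+s}{k+s}.
$$

By (10), $\sum_j\eta_n(j)t_s(j)=1=t_s(0)$. Thus $\eta_n$ is the orthogonal projection of $\mathbb 1_{\{j=0\}}$ onto these polynomials. The squared residual is $1-\eta_n(0)$, which proves (9).

Apply Lemma 1 with $\nu=f$, $\ell=m$ and $u(x)=e^{\mathrm itx}$. The bias in (2) is the mass of $\{0,\dots,y\}$ under a signed measure with Fourier transform

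$$
\sum_j\left(\eta_n(j)-\mathbb 1_{\{j=0\}}\right)a_j[u].
$$

By (7) and (9), this has modulus at most $\sqrt{\rho_{n,m}}$. Fourier inversion gives the first inequality in (2), because

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\left|\sum_{x=0}^ye^{\mathrm itx}\right|dt
\le\frac1\pi\int_0^\pi\min\{y+1,\pi/t\}\,dt=1+\log(y+1).
$$

Finally, the $j$th factor of $\rho_{n,m}$ is $(1-x)/(1+x)\le e^{-2x}$, with $x=(2j-1)/(2m-1)$. Hence $\rho_{n,m}\le e^{-n^2/m}$. $\square$

## Appendix B: Proof of Proposition 2 - Upper bound, uniformly in the stock level

Replacing each demand by its minimum with $y+1$ does not change $F_m(y)$. We may therefore assume that $f$ is supported on $\{0,\dots,y+1\}$. Every polynomial in $f$ of degree at most $n$ is the expectation of an estimate, since each monomial is the expectation of a product of indicators.

Let $r\ge1$ be an integer. Put $\Lambda=\kappa r$ and $\varepsilon=e^{-\Lambda}$, where the integer $\kappa\ge16$ is an absolute constant to be chosen at the end. Until then, the constants $C$ do not depend on $\kappa$. Assume that $m\ge100\Lambda$.

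We construct a polynomial of degree at most $C\sqrt{m\Lambda}$ that approximates $F_m(y)$ within $C(3/4)^r$ for every $f$. This suffices: take $r=\lfloor c_1n^2/m\rfloor$ with $c_1$ small enough, and use a constant estimate if $r=0$.

The construction selects a few demands from a hypothetical sample of size $2m$. They determine a scale at which the CDF can be smoothed. At that scale, all remaining demands are close to integer combinations of the selected ones, which allows Lemma 1 to be used without a factor depending on $y$.

We use two classical results.

* **Esseen's concentration inequality** (Esseen (1968)). If $S$ is a sum of $m$ independent copies of $X$, and $X'$ is another independent copy, then for $s>0$,
$$
\sup_x\mathbb P(x\le S\le x+s)\le\frac C{\sqrt{mq(s)}},
\qquad q(s)=\mathbb E\min\{1,(X-X')^2/s^2\}.
\tag{11}
$$
* **M. Riesz's theorem** (Zygmund (1959), Chapter VII). For $2\le p<\infty$, restricting a Fourier series on the circle to a half-line of frequencies has $L^p$ operator norm at most $Cp$.

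### B.1 Approximating a product measure

For an integer $k\ge1$, define $J_k$ by $J_k(\sin^2\theta)=(\sin k\theta/(k\sin\theta))^2$. This normalized Fejér kernel is a polynomial of degree $k-1$. For $p\in[0,1]$, it satisfies

$$
0\le J_k(p)\le\min\{1,1/(k^2p)\},\qquad 1-J_k(p)\le k^2p.
\tag{12}
$$

The last inequality follows from $J_k(\sin^2\theta)=\sum_{|j|<k}(k-|j|)k^{-2}\cos2j\theta$ and $1-\cos2j\theta\le2j^2\sin^2\theta$.

**Lemma 2.** *For each $1\le\ell\le m$, there is a linear combination $\widetilde\nu_\ell$ of the measures $\nu_{\ell,k}$ with $k\le C\sqrt{m\Lambda}$, whose coefficients do not depend on $\nu$, such that $\sigma_\ell=\widetilde\nu_\ell-\nu^\ell$ satisfies*

$$
|\sigma_\ell[u]|\le C\varepsilon,\qquad
\left|\frac d{ds}\sigma_\ell[ue^{\mathrm isb}]\right|
\le C\varepsilon\left(1+m\left|\int b\,d\nu\right|+m\int b^2\,d\nu\right)
$$

*for all $u$, $b$ and $s$ as in Lemma 1.*

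*Proof.* Let $D=\lceil\sqrt{2m\Lambda}\rceil<m$, so that $\rho_{D,m}\le\varepsilon^2$. Put

$$
\eta(j)=\frac{\eta_D(j)}{\eta_D(0)}J_{\lceil\sqrt m\rceil}(j/m)^3.
$$

By (9) and (12), $\eta(0)=1$ and $|\eta(j)|\le2\varepsilon j^{-3}$ for $1\le j<m$. On $\{0,\dots,\ell-1\}$, expand $\eta$ in the functions $e_{\ell,k}$ with $k\le\min\{\ell,1+\deg\eta\}$. Use the same coefficients to define $\widetilde\nu_\ell$. Then $\sigma_\ell[u]=\sum_{j\ge1}\eta(j)a_j[u]$, and Lemma 1 gives both bounds. $\square$

### B.2 Selecting records from a sample

A *record* consists of three independent components: a demand $X\sim f$, a scale $A$, and a uniform tie-breaker. The scale is zero with probability $1-16^{-r}$. Otherwise it is $|X'-X''|/\sqrt W$, where $X',X''\sim f$ and $W$ is uniform on $(0,1)$, all independent. Thus

$$
\mathbb P(A>s)=16^{-r}q(s),\qquad s>0.
$$

From now on, $\nu$ is the law of a record. It is a cubic polynomial in $f$ whose coefficients are fixed measures.

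From a list of records, select $z_0,\dots,z_r$ in successive rounds, each time among those not yet selected. Write $x_j$ for the demand of $z_j$. Round $0$ selects the largest scale, denoted by $A_0$. Round $j\ge1$ selects the demand farthest from

$$
E_{j-1}=\left\{\sum_{a=1}^{j-1}c_ax_a:\ c_a\in\{-1,0,1\}\right\},\qquad E_0=\{0\}.
$$

Ties are decided by the tie-breakers.

The distances $\delta_j=\operatorname{dist}(x_j,E_{j-1})$ are non-increasing. Sums over different subsets of $x_1,\dots,x_r$ differ by at least $\delta_r$, as is seen from the largest index at which the subsets differ.

For $z=(z_0,\dots,z_r)$, put $h=\max\{1,A_0,\delta_r\}$. Let $V$ be the set of records that would lose to $z_j$ in round $j$ for every $j$, and let $p=1-\nu(V)$. Both $h$ and $V$ are determined by $z$, without reference to $f$. Every record in $V$ has demand within $h$ of $E_{r-1}$ and scale at most $h$. In particular,

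$$
q(h)\le16^rp.
\tag{13}
$$

Let $\mathcal A$ be the set of tuples $z$ that are selected in that order from the list consisting of $z$ alone. Almost surely, a tuple is selected from a longer list exactly when it belongs to $\mathcal A$ and all other records lie in $V$. Writing $(M)_k$ for a falling factorial, we obtain

$$
(M)_{r+1}\int_{\mathcal A}(1-p)^{M-r-1}\,d\nu^{r+1}=1,\qquad M\ge r+1.
\tag{14}
$$

Let $\mu$ be the measure $(2m)_{r+1}\nu^{r+1}$ restricted to $\mathcal A$. Following the method of Clarkson and Shor, we deduce that

$$
\mu\{p\le x\}\le\left(\frac{12mx}{r+1}\right)^{r+1},\qquad x>0.
\tag{15}
$$

For $x\le1/2$, use $M=r+1+\lfloor(r+1)/x\rfloor$ in (14). Then $(1-x)^{M-r-1}\ge4^{-r-1}$ and $(M)_{r+1}\ge((r+1)/x)^{r+1}$. For $x>1/2$, use $M=r+1$ and $(r+1)!\ge((r+1)/e)^{r+1}$.

Splitting the range of $mp/\Lambda$ into dyadic intervals now gives

$$
\int(1+mp/\Lambda)^{-r-2}\,d\mu\le3(24\kappa)^{r+1}.
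\tag{16}
$$

### B.3 Smoothing the CDF

Let $\Xi$ have density $(1-\cos x)/(\pi x^2)$. Its characteristic function is $(1-|t|)_+$, and $\mathbb P(|\Xi|\ge x)\le2/x$. Define

$$
G_h(s)=\mathbb P(s+2^{-r}h\,\Xi\le y+\tfrac12).
$$

If $|s-y-\frac12|\ge h/2$, then $G_h(s)$ is within $4\cdot2^{-r}$ of $\mathbb 1_{\{s\le y\}}$.

Make the selection from $2m$ independent records, and let $S$ be the total demand of the first $m$. We claim that

$$
|F_m(y)-\mathbb EG_h(S)|\le C(3/4)^r.
\tag{17}
$$

Since $S$ is an integer, it suffices to bound the probabilities that $|S-y-\frac12|$ is below $\delta_r/2$ or below $A_0/2$.

For the first event, condition on the unordered set of records. The first half of the list is then a uniform subset of size $m$. Condition further on which records other than $z_1,\dots,z_r$ belong to it. Its remaining members form a uniform subset of $\{z_1,\dots,z_r\}$ of a determined size $Z$. At most one such subset places $S$ in the specified open interval of length $\delta_r$. The probability is therefore at most

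$$
\sum_{s=0}^r\frac{\mathbb P(Z=s)}{\binom rs}
\le(r+1)\left(\frac m{2m-r}\right)^r\le(r+1)(2/3)^r.
$$

Here each summand is the probability of one specified membership pattern of $r$ records.

For the second event, let $s_*=\inf\{s>0:mq(s)\le4^r\}$. A union bound gives $\mathbb P(A_0>s_*)\le2\cdot4^{-r}$. If $s_*>0$, then $mq(s_*)=4^r$ by continuity, and (11) gives

$$
\mathbb P(|S-y-\tfrac12|<s_*/2)\le C2^{-r}.
$$

If $s_*=0$, this last event is empty. This proves (17).

Let $I\subseteq\{0,\dots,r\}$ specify which selected records lie in the first half. Put $\ell=m-|I|$ and $\ell'=m-r-1+|I|$. Both lie in $[m/2,m]$. Summing over the positions of the selected records gives

$$
\mathbb EG_h(S)=\sum_I\frac{(m)_{|I|}(m)_{r+1-|I|}}{(2m)_{r+1}}\int\alpha\beta\,d\mu,
\tag{18}
$$

where the coefficients sum to one, and

$$
\alpha=(1-p)^{\ell'},\qquad
\beta=\int_{V^\ell}G_h\left(\sum_{a\in I}x_a+X_1+\dots+X_\ell\right)d\nu^\ell.
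$$

Let $\widetilde\alpha=\widetilde\nu_{\ell'}[\mathbb 1_V]$. Define $\widetilde\beta$ by replacing $\nu^\ell$ with $\widetilde\nu_\ell$ in $\beta$. Lemma 2 gives $|\widetilde\alpha-\alpha|\le C\varepsilon$.

### B.4 The error for a fixed selection

**Lemma 3.** *For every $z\in\mathcal A$ and every $I$,*

$$
|\widetilde\beta-\beta|\le C\,32^r\varepsilon(1+mp).
$$

*Proof.* By averaging, there is an integer $x_*$ with $\mathbb E\min\{1,(X-x_*)^2/h^2\}\le q(h)$. Put $g=(x_1,\dots,x_{r-1},x_*)\in\mathbb Z^r$. On $V$, we can write

$$
X=x_*+\langle v,g\rangle+h\xi,\qquad v\in\{-1,0,1\}^r,\quad|\xi|\le1.
$$

When $|X-x_*|\le h$, choose $v=0$. Otherwise, choose $v_r=-1$ and use a point of $E_{r-1}$ within $h$ of $X$. Outside $V$, set $v=0$ and $\xi=0$.

The $\nu$-integrals of $|v_a|=v_a^2$ and of $\xi^2$ are at most $q(h)$. The function $b=\xi-\int\xi\,d\nu$ has mean zero, satisfies $|b|\le2$, and has second moment at most $q(h)$.

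Let $\mathbf v$ and $\mathbf b$ be the sums of $v$ and $b$ over the $\ell$ records. For a constant $s_0$,

$$
\widetilde\beta-\beta=\int_{V^\ell}G_h(s_0+\langle\mathbf v,g\rangle+h\mathbf b)\,d\sigma_\ell.
\tag{19}
$$

Define

$$
\Psi(\theta,s)=\sigma_\ell\left[\mathbb 1_Ve^{\mathrm i\langle\theta,v\rangle+\mathrm isb}\right].
$$

By Lemma 2, $\Psi$ and all its first partial derivatives are bounded in modulus by $\Delta=C\varepsilon(1+mq(h))$.

The characteristic function of $2^{-r}h\,\Xi$ vanishes for $|t|\ge2^r/h$. By Fourier inversion, deleting $h\mathbf b$ from (19) therefore changes the integral by at most

$$
\frac1{2\pi}\int_{|t|<2^r/h}\frac{|\Psi(tg,th)-\Psi(tg,0)|}{|t|}\,dt\le2^r\Delta.
$$

Write the trigonometric polynomial $\psi(\theta)=\Psi(\theta,0)$ as $\sum_{k\in\mathbb Z^r}\psi_ke^{\mathrm i\langle k,\theta\rangle}$. Since $G_h$ is an average of indicators of half-lines, the remaining integral is an average of values $\phi(0)$, where

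$$
\phi(\theta)=\sum_{\langle k,g\rangle\le w}\psi_ke^{\mathrm i\langle k,\theta\rangle},\qquad w\in\mathbb R.
$$

Apply Riesz's theorem to $t\mapsto\psi(\theta+tg)$ and average over $\theta$. Do the same for each partial derivative of $\psi$. With normalized measure on $[-\pi,\pi]^r$, this yields

$$
\|\phi\|_{2r}\le Cr\Delta,\qquad\|\partial_a\phi\|_{2r}\le Cr\Delta.
$$

We finish with the usual proof of Morrey's inequality. Average the identity

$$
\phi(0)=\phi(\theta)-\int_0^1\langle\theta,\nabla\phi(s\theta)\rangle\,ds
$$

over the cube. Hölder's inequality and a change of variables bound the average of $|\partial_a\phi(s\theta)|$ by $s^{-1/2}\|\partial_a\phi\|_{2r}$. Thus $|\phi(0)|\le Cr^2\Delta$.

The modulus of (19) is consequently at most $C2^r\Delta$, and (13) completes the proof. $\square$

### B.5 Summing the errors

The measure $\mu$ has large total mass, so selections with large $p$ must be suppressed. Put $k=\lfloor\sqrt{m/(4\Lambda)}\rfloor$, so that $m/(16\Lambda)\le k^2\le m/(4\Lambda)$. Define the polynomial

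$$
\Gamma(p)=\mathbb P\{\operatorname{Bin}(\Lambda+r+2,J_k(p))\ge r+3\}.
$$

Let $K_0=\binom{\Lambda+r+3}{r+3}\le(e(\kappa+1))^{r+3}$. Union bounds over successes and over failures, together with (12), give

$$
\Gamma(p)\le K_0\left(\frac{17}{1+mp/\Lambda}\right)^{r+3},\qquad
1-\Gamma(p)\le K_0\left(\frac{mp}{4\Lambda}\right)^\Lambda\le K_0\varepsilon e^{mp/4}.
$$

The last step uses $x\le e^{x-1}$. Since $\alpha\le e^{-mp/2}$ and $\Lambda\ge4(r+3)$,

$$
(1-\Gamma(p))\alpha\le K_0\varepsilon(1+mp/\Lambda)^{-r-3}.
$$

Using $0\le\beta\le1$, $|\widetilde\alpha|\le C$ and Lemma 3, we obtain

$$
\begin{aligned}
|\Gamma\widetilde\alpha\widetilde\beta-\alpha\beta|
&\le\Gamma|\widetilde\alpha||\widetilde\beta-\beta|+\Gamma|\widetilde\alpha-\alpha|+(1-\Gamma)\alpha\\
&\le(C\kappa)^{Cr}\varepsilon(1+mp/\Lambda)^{-r-2}.
\end{aligned}
$$

Replace $\alpha\beta$ by $\Gamma\widetilde\alpha\widetilde\beta$ in (18). By (16), the change is at most $(C\kappa)^{Cr}e^{-\kappa r}$. Fix $\kappa$ large enough that this is at most $e^{-r}$.

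The set $\mathcal A$, and the objects $V$ and $G_h$ attached to each $z$, do not depend on $f$. The new expression is therefore a polynomial in $f$. As $\nu$ is cubic in $f$, its degree is at most

$$
3\left(r+1+C\sqrt{m\Lambda}+(\Lambda+r+2)k\right)\le C\sqrt{m\Lambda}.
$$

Together with (17), this proves the upper bound in (4). $\square$

## Appendix C: Proofs of Propositions 1 to 3 - Lower bounds

Let demand equal one with probability $(1+\sin\theta)/2$, and zero otherwise. Priors on $\theta$ are specified by densities with respect to $d\theta/2\pi$ on the circle. Let $R_n$ be a sum of $n$ independent uniform signs.

**The history.** The vector $v(\theta)=(\cos(\theta/2+\pi/4),\sin(\theta/2+\pi/4))$ has the form $(e^{\mathrm i\theta/2}v_++e^{-\mathrm i\theta/2}v_-)/\sqrt2$, with $v_+,v_-$ orthonormal in $\mathbb C^2$. Hence

$$
v(\theta)^{\otimes n}=\sum_be^{\mathrm ib\theta/2}\psi_b,\qquad
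\|\psi_b\|^2=\mathbb P(R_n=b),
\tag{20}
$$

where the vectors $\psi_b$ are orthogonal. The probability of any history is the squared modulus of the corresponding coordinate.

Retaining only $|b|\le k$ in (20) shows that the probability of any event is within $2\sqrt{\mathbb P(|R_n|>k)}$ of a trigonometric polynomial of degree at most $k$. Suppose that two prior densities have the same Fourier coefficients up to order $k$. The total variation distance between the resulting laws of the history is then at most

$$
4\sqrt{\mathbb P(|R_n|>k)}\le6e^{-k^2/4n}.
\tag{21}
$$

For $k=n$, the distance is zero.

**The target.** Let $m$ be odd. Differentiating the binomial CDF shows that $1-F_m((m-1)/2)$ has derivative $\kappa_m\cos^m\theta$, where $\kappa_m=\frac m2\mathbb P(R_{m-1}=0)$. Therefore

$$
1-F_m\left(\frac{m-1}2\right)=\frac12+2\sum_{a>0}t_a\sin a\theta,
\qquad t_a=\frac{\kappa_m\mathbb P(R_m=a)}a\ge0.
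$$

For $|a|\le m$ of the parity of $m$, the standard entropy bound for binomial coefficients gives

$$
\mathbb P(R_m=a)\ge(2m)^{-1/2}e^{-m\mathcal I(a/m)},\qquad
\mathcal I(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le\frac{x^2}2+\frac{x^4}5.
$$

The same bound for $R_{m-1}$ gives $\kappa_m\ge\sqrt{m/8}$. Thus, for odd $a$ with $1\le a\le m$,

$$
t_a\ge\frac1{4a}\exp\left(-\frac{a^2}{2m}-\frac{a^4}{5m^3}\right)\ge\frac{e^{-a^2/m}}{4a}.
\tag{22}
$$

Even lead times reduce to odd ones through the binomial identity

$$
F_m(m/2-1)+F_m(m/2)=2F_{m-1}(m/2-1).
\tag{23}
$$

**Proof of (3).** Let $a\le n+2$ be the least odd integer above $n$. The priors $1\pm\sin a\theta$ give the same law to the history. The corresponding means of the target differ by $2t_a$. Every estimate therefore has worst-case bias at least $t_a$, and (22) applies. $\square$

**Lemma 4.** *For $1\le k\le n<m$, there are a stock level $y$ and two prior densities, with the same Fourier coefficients up to order $k$, under which the means of $F_m(y)$ differ by $\gamma\ge e^{-32k^2/m}/16$.*

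*Proof.* Suppose first that $m>4k$. Use the densities $K(\theta)(1\pm\sin3k\theta)$, where $K$ is the Fejér kernel

$$
K(\theta)=\sum_{|j|<2k}\left(1-\frac{|j|}{2k}\right)e^{\mathrm ij\theta}.
$$

Their difference contains only frequencies of modulus above $k$. For odd $m$, the difference of the means is

$$
2\sum_{|j|<2k}\left(1-\frac{|j|}{2k}\right)t_{3k+j}\ge\frac1{16}e^{-16k^2/m}.
$$

Here we have retained the $k$ odd indices in $[2k,4k]$ and used (22). For even $m$, apply this to $m-1$ and use (23).

If $m\le4k$, take $y=0$ and the densities $1\pm\cos m\theta'$, where $\theta'=\theta+\pi/2$. Since $F_m(0)=((1+\cos\theta')/2)^m$, the difference is $2\cdot4^{-m}\ge e^{-32k^2/m}$. $\square$

**Lower bound in (4).** Take $k=n$ in Lemma 4. The laws of the history coincide, so $B(n,m)\ge\gamma/2$. $\square$

**Lower bound in (5).** We use Le Cam's two-point inequality. If two laws of the data have total variation distance at most $1/2$, and their targets differ by $\gamma$, then every estimate has mean square error at least $\gamma^2/8$ under one of them.

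Take $k=\min\{n,\lceil\sqrt{4n\log(12N)}\rceil\}$, so that $k^2/m\le CH$. Draw the parameters of all SKUs independently from one of the priors of Lemma 4. By (21), the two laws of the complete data have distance at most $1/2$. Under either prior, $\overline F$ has variance at most $1/(4N)$. The triangle inequality in $L^2$ gives

$$
\sqrt{\mathrm{MSE}}\ge\frac\gamma3-\frac1{2\sqrt N}.
\tag{24}
$$

If $\gamma\ge3/\sqrt N$, this gives $\mathrm{MSE}\ge\gamma^2/36$.

Otherwise, take $y_1=0$ and vary only the first SKU, giving it a demand probability of either $0$ or $1/(2m)$. The data laws have distance at most $1/2$, and the targets differ by at least $1/(3N)$. Hence $\mathrm{MSE}\ge c/N^2\ge c\gamma^4$. In both cases, $\mathrm{MSE}\ge ce^{-CH}$. $\square$

## Appendix D: Proof of Proposition 3 - Upper bound on the mean square error

We first bound the size of an estimate in terms of its expectation. Let $T$ be a symmetric function of $k$ observations with $|\mathbb E_fT|\le2$ for every $f$. For non-empty $I\subseteq\{1,\dots,k\}$, let $f_I$ be the empirical distribution of $(x_i)_{i\in I}$. Inclusion-exclusion gives the polarization identity

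$$
k!\,T(x_1,\dots,x_k)=\sum_{I\ne\emptyset}(-1)^{k-|I|}|I|^k\,\mathbb E_{f_I}T.
$$

Consequently,

$$
|T|\le2(2e)^k.
\tag{25}
$$

Put $k=\lfloor\min\{n,\log2N\}/8\rfloor$. If $k=0$, then $H<8$ and a constant estimate suffices. Otherwise, let $b=\lfloor n/(k+1)\rfloor\ge n/(4k)$, and write $m=bm'+m_0$ with $0\le m_0<b$. Then $m'>k$ and

$$
\frac{k^2}{m'}\ge\frac{kn}{4m}\ge\frac H{64}.
$$

For SKU $j$, form $k$ disjoint block totals of $b$ periods each. Let $S_0$ be the total of $m_0$ further periods. If $S_0>y_j$, report zero. Otherwise, apply the estimate of Proposition 2 to the block totals, with lead time $m'$ and stock level $y_j-S_0$. Conditioning on $S_0$ shows that the absolute bias for $F_{j,m}(y_j)$ is at most $Ce^{-cH}$.

Each estimate taken from Proposition 2 may be symmetrized and assumed to have absolute bias at most one. By (25), the average over SKUs has variance at most

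$$
\frac{4(2e)^{2k}}N\le\frac C{\sqrt N}\le Ce^{-H/2}.
$$

Adding the squared bias proves the upper bound in (5). $\square$

## Appendix E: Proof of Proposition 4 - The exact exponent

**Upper bound.** Put $n_0=n-2\sqrt{n\log N}$ and $\tau_0=m/n_0$, so that $\tau_0\to\tau$. For each SKU, use an independent Poisson number $K$ of observations, with mean $n_0$. The Poisson tail bound gives

$$
\mathbb P(K>n)\le e^{-(n-n_0)^2/2n}=N^{-2}.
$$

We may analyze the procedure as if all requested observations were available. After the final average is truncated to $[0,1]$, the exceptions add at most $1/N$ to the mean square error.

Fix real $t$ and complex $s$ with $|s|=1$. Put

$$
v(x)=1-se^{\mathrm itx},\qquad v_z=\frac v{1+zv},\qquad G(z)=\exp(-m\,\mathbb Ev_z(d_1)).
$$

Whenever $v\ne0$, we have $\operatorname{Re}(1/v_z)=1/2+\operatorname{Re}z$. Thus $G$ is analytic and bounded by one on $\operatorname{Re}z>-1/2$.

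On the line $\operatorname{Re}z=(\tau_0-1)/2$, we have $|1-\tau_0v_z|=1$. On that line,

$$
\widehat G(z)=\prod_{j=1}^K(1-\tau_0v_z(d_j))
$$

has modulus one and expectation $G(z)$. For $\lambda>0$, estimate $G(0)$ by

$$
\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=(\tau_0-1)/2}\widehat G(z)\frac{e^{\lambda z}}{z(1+z)}\,dz.
$$

This has modulus $O(e^{\lambda(\tau_0-1)/2})$, with a constant depending on $\tau$. In its expectation, move the line of integration towards $\operatorname{Re}z=-1/2$. The residue at zero is $G(0)$, so the bias is $O(e^{-\lambda/2})$.

Let $\varphi$ be the characteristic function of demand. Then $G(0)=\exp(m(s\varphi(t)-1))$, whose coefficient of $s^m$ is $\varphi(t)^me^{-m}m^m/m!$. Extract this coefficient by integration over $|s|=1$, and normalize it. Then invert in $t$ as in Appendix A and take the real part. These operations multiply both bounds by

$$
O\left(\sqrt m\,(1+\log(Y+1))\right)=N^{o(1)}.
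$$

The average over SKUs therefore has mean square error at most

$$
N^{o(1)}\left(e^{-\lambda}+\frac{e^{\lambda(\tau_0-1)}}N\right).
$$

Taking $\lambda=(\log N)/\tau_0$ proves the upper bound in (6).

**Lower bound.** In the model of Appendix C, use the prior densities $1$ and $1+\sin a\theta$. Here $a$ is the least positive odd integer with

$$
a^2\ge n\log(8n(n+1)^2N).
$$

The assumptions give $a^2=(1+o(1))n\log N$, $a=o(m)$ and $a=N^{o(1)}$.

By (20), Cauchy-Schwarz and $\|\psi_b\|^2\le e^{-b^2/2n}$, the $\ell^1$ distance between the two laws of one history is at most

$$
\sum_{b-b'=2a}\|\psi_b\|\|\psi_{b'}\|\le(n+1)e^{-a^2/2n}.
$$

The number $x$ of non-zero demands is a sufficient statistic. Under the uniform prior, its probability is

$$
4^{-n}\binom{2x}x\binom{2n-2x}{n-x}\ge\frac1{4n}.
$$

The chi-square divergence for one SKU is therefore at most $4n(n+1)^2e^{-a^2/n}\le1/(2N)$. For $N$ SKUs it is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$.

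By (22), and (23) if $m$ is even, there is a level $y\le m/2$ at which the prior means differ by at least $N^{-1/(2\tau)-o(1)}$. Since $\tau>1$, this dominates $N^{-1/2}$. Inequality (24) completes the proof. $\square$
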